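# Exact Limits of Robust Experts for Online Optimization with Multi-Step Memory Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expert-robustified learning passes the competitive ratio of an expert algorithm on to a machine learning (ML) based optimizer, so its guarantee is only as good as the expert. For $\alpha$-polyhedral hitting costs and a multi-step memory of total norm $\beta$, Li, Yang and Ren showed that following the minimizer is $\max\{1,(1+\beta)/\alpha\}$-competitive. In this paper, we determine how far this bound can be improved. In the nontrivial range $\alpha<1+\beta$, the best ratio valid for all $l_p$ norms and all memories is exactly
$$1+\left(\frac{\alpha}{\min\{2\beta,\,1+\beta-\alpha\}}+\frac{(1-\beta)_+}{2\beta}\right)^{-1}.$$
An explicit randomized expert attains it, and is deterministic for convex costs. The matching lower bound uses convex costs in $l_\infty$, where the known bound is therefore optimal exactly when $\beta\ge1$. Additionally, we prove that every finite $p$ has a different threshold: the known bound is optimal if and only if $\alpha+\beta\ge3$. All lower bounds hold on average over a known input distribution, so training cannot circumvent them.

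## I. Introduction

Generators, servers and robots all pay for changing their behavior. Online optimization with memory costs models this by charging each action for its distance from a linear function of the previous actions. An ML-based optimizer can do well on typical inputs of this kind, but needs protection against the others.

Li, Yang and Ren [1] provide this protection with `ERL`, which keeps the total cost within a factor $\lambda\ge1$ of any expert's cost. Their expert, `Robust`, plays the minimizer of the current hitting cost. They prove that it is $\max\{1,(1+\beta)/\alpha\}$-competitive for every $l_p$ norm, dimension and memory length. Here $\alpha$ is the growth rate of the hitting costs and $\beta$ is the sum of the norms of the memory matrices. Since `Robust` ignores the memory entirely, one might expect that a more careful expert always does better. No lower bound is given in [1].

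In this paper, we decide for every triple $(\alpha,\beta,p)$ whether this bound can be improved. For $p=\infty$, which turns out to be the hardest norm, we also find the optimal ratio. For $\alpha<1+\beta$, the results are as follows.

| Norm | Region | Optimal ratio |
|---|---|---|
| $p=\infty$ | $\alpha+\beta\le1$ | $\frac{1+\alpha+\beta}{1+\alpha-\beta}$ |
| $p=\infty$ | $\beta<1<\alpha+\beta$ | $1+\frac{2\beta(1+\beta-\alpha)}{2\alpha\beta+(1-\beta)(1+\beta-\alpha)}$ |
| $p=\infty$ | $\beta\ge1$ | $\frac{1+\beta}{\alpha}$ |
| $1\le p<\infty$ | $\alpha+\beta\ge3$ | $\frac{1+\beta}{\alpha}$ |
| $1\le p<\infty$ | $\alpha+\beta<3$ | strictly below $\frac{1+\beta}{\alpha}$ |

Like the bound in [1], these ratios refer to the worst dimension and the worst memory with the given $\beta$. A particular memory may be easier.

## II. Related Works

For the ordinary switching cost, which has $\beta=1$, dimension-free ratios for polyhedral costs were improved from $3+O(1/\alpha)$ [2] to $1+2/\alpha$ [3] and then to $\max\{1,2/\alpha\}$ [4]. Convex costs admit ratio $2$ on the line [5]. In Euclidean space they admit ratio $O(\alpha^{-1/2})$, by a result of Y. Lin reported in [6]. Multi-step memory with squared costs is studied in [7], [8].

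The closest lower bound is due to Zhang, He, Jiang and Lu [9]. They show that $2/\alpha$ is optimal for deterministic algorithms when $1\le\alpha<2$, using non-convex costs. At $\beta=1$, our $l_\infty$ bound gives $2/\alpha$ for every $\alpha<2$, with convex costs and against randomized algorithms. Our result for finite $p$ shows that randomization strictly beats their Euclidean bound. We do not settle their question about deterministic Euclidean algorithms with $\alpha<1$.

Several of our tools have precedents. The anchoring rule adapts the prediction-following rules of [10], [11] to multi-step memory, with a term modeled on the reservation cost of [1]. Revealing a hidden point one coordinate at a time is standard in convex body chasing [12], [13]. Combining posterior sampling with the minimax theorem is known from bandit optimization [14], and the posterior of the offline optimum is used for competitive analysis in [15]. The potential in Appendix D is a Choquet integral [16].

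## III. Formulation for Multi-Step Memory Cost

A *system* consists of a horizon $T$, a closed set $\mathcal X\subseteq\mathbb R^d$, matrices $C_1,\dots,C_q$, and initial actions $x_{1-q},\dots,x_0$. The agent knows the system. At step $t$, it sees a lower semicontinuous function $f_t:\mathcal X\to[0,\infty)$ and chooses $x_t\in\mathcal X$. Writing $(Cx)_t=\sum_{i=1}^qC_ix_{t-i}$, its cost is $\mathrm{cost}(x)=H(x)+M(x)$, where
$$H(x)=\sum_{t=1}^Tf_t(x_t),\qquad M(x)=\sum_{t=1}^T\|x_t-(Cx)_t\|.$$
We use the $l_p$ norm and its induced matrix norm, and set $\beta=\sum_i\|C_i\|>0$. Every sequence $z$ that vanishes for $t\le0$ satisfies
$$\sum_{t=1}^T\|(Cz)_t\|\le\beta\sum_{t=1}^T\|z_t\|.\tag{1}$$

**Definition 1 ($\alpha$-polyhedral).** For $\alpha>0$, the function $f_t$ is $\alpha$-polyhedral if it has a minimizer $v_t$ with $f_t(x)-f_t(v_t)\ge\alpha\|x-v_t\|$ on $\mathcal X$. For $t\le0$, we let $v_t$ be the initial action.

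**Definition 2 (Optimal competitive ratio).** A randomized algorithm is $c$-competitive if, for some $B\ge0$, its expected cost on every fixed instance is at most $c\cdot\mathrm{cost}(\mathtt{OPT})+B$. Here `OPT` is the offline optimum. Let $\mathrm{CR}_p(\alpha,\beta)$ be the infimum of all $c$ such that every system with total norm $\beta$ admits a $c$-competitive algorithm for $\alpha$-polyhedral costs.

For $\alpha\ge1+\beta$, `Robust` has ratio $1$ [1, Theorem V.1]. We therefore assume $\alpha<1+\beta$ throughout, and write
$$\rho=\frac{1+\beta}\alpha,\qquad m=\min\{2\beta,1+\beta-\alpha\},\qquad R=1+\left(\frac\alpha m+\frac{(1-\beta)_+}{2\beta}\right)^{-1}.$$

Our upper bounds have $B=0$. If $\mathcal X$ and the hitting costs are convex, they also hold deterministically, since playing the expected action cannot increase the cost.

Our lower bounds use finite distributions of instances with $\mathcal X=\mathbb R^d$ and initial action $0$. Replacing $f_t(x)$ by $\gamma f_t(x/\gamma)$ preserves $\alpha$ and multiplies all costs by $\gamma$. Hence they hold for every $B$.

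## IV. `Mix`: An Optimal Expert

In this section, we construct an $R$-competitive expert and show that no expert does better in $l_\infty$. Let $x^*$ be an offline optimum.

### A. A Primer on `Robust`

The analysis in [1] gives
$$\mathrm{cost}(\mathtt{Robust})\le\mathrm{cost}(x^*)+(\rho-1)H(x^*).\tag{2}$$
All of the excess is charged to the optimum's hitting cost. This suggests hedging with an expert whose excess is charged to the optimum's memory cost.

### B. Anchoring

Let $\bar x_t\in\mathbb R^d$ be a reference sequence that can be computed online and agrees with the initial actions. The rule `Anchor` plays
$$x_t\in\arg\min_{x\in\mathcal X}\;f_t(x)+\|x-(C\bar x)_t\|+\beta\|x-\bar x_t\|.\tag{3}$$
The last term pays in advance for the future memory cost of leaving the reference.

**Algorithm 1 (`Mix`).**

1. If $\alpha+\beta\le1$, let $\pi_1$ be `Anchor` with $\bar x_t=v_t$. Otherwise, let $\pi_1$ be `Robust`.
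2. Let $\pi_2$ be `Anchor` with $\bar x_t=(C\bar x)_t$.
3. With probability $(R-1)\alpha/m$, run $\pi_1$ on the whole instance. Otherwise, run $\pi_2$.

**Theorem IV.1.** *In every norm, `Mix` is $R$-competitive. If $\alpha+\beta\le1$, the deterministic rule `Anchor` with $\bar x_t=((C\bar x)_t+\alpha v_t)/(1+\alpha)$ is also $R$-competitive.*

The proof is in Appendix A. For $\beta<1$, we have $R<\rho$, and $R$ stays bounded as $\alpha\to0$. For example, at $\alpha=0.2$ and $\beta=0.5$, the ratio drops from $7.5$ to $17/7$.

### C. Matching Lower Bound

**Theorem IV.2.** *Let $n,T\ge2$ be integers and let $W=\sum_{t=1}^{T-1}\beta^{t-1}$. Take $p=\infty$, $d=nT$, $q=1$ and $C_1=\beta I$. There is a finite distribution of instances with convex, Lipschitz, $\alpha$-polyhedral costs on which every online algorithm satisfies*
$$\frac{\mathbb E\,\mathrm{cost}(ALG)}{\mathbb E\,\mathrm{cost}(\mathtt{OPT})}\ge1+\Big(1-\frac1n\Big)\Big(\frac\alpha m+\frac1{2\beta W}\Big)^{-1}.$$

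The proof is in Appendix B. At each step, the agent can follow a minimizer that overshoots a hidden point, or stay among the remaining candidates for that point. The second choice is costly because most candidates are eliminated at the next step.

As $T\to\infty$, we have $1/W\to(1-\beta)_+$. Recall also that `ERL` satisfies $\mathrm{cost}(\mathtt{ERL})\le\lambda\,\mathrm{cost}(\pi)+B$ for every expert trajectory $\pi$, every $\lambda\ge1$ and every $B\ge0$ [1, Theorem IV.1 and Section V]. This yields the following corollary.

**Corollary IV.1.** *For all $p$, we have $\mathrm{CR}_p(\alpha,\beta)\le\mathrm{CR}_\infty(\alpha,\beta)=R$. With `Mix` as its expert, `ERL` is $\lambda R$-competitive for every ML model.*

## V. Extension to Finite $p$

The preceding construction depends on the geometry of $l_\infty$. For every other $l_p$ norm, the threshold is different.

**Theorem V.1.** *Let $1\le p<\infty$ and $\alpha<1+\beta$. Then $\mathrm{CR}_p(\alpha,\beta)=\rho$ if $\alpha+\beta\ge3$, and $\mathrm{CR}_p(\alpha,\beta)<\rho$ if $\alpha+\beta<3$.*

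**Above the threshold.** One dimension suffices, with hitting costs of the form used for energy scheduling in [1].

**Proposition V.2.** *Suppose $\alpha+\beta\ge3$, and take $d=q=1$ and $C_1=\beta$. For every integer $n\ge1$, there is a finite distribution of instances with $f_t(x)=\alpha|x-v_t|$ on which `Robust` has expected cost $n$, every online algorithm has expected cost at least $n$, and `OPT` has expected cost at most $1+n/\rho$.*

The proof is in Appendix C. On this distribution, even a perfectly trained ML model cannot improve on the average cost of `Robust`.

**Below the threshold.** Suppose that (2) is nearly tight, and move one unit from $v_t$ toward a plausible position of `OPT`. This adds $\alpha$ to the hitting cost and saves $1$ in the current memory cost. It also creates $\beta$ units of future displacement.

We show that, on average, at least one of those units points toward a future minimizer, so it saves cost instead of adding cost. Otherwise the input would reveal `OPT` too quickly for (2) to remain tight. The net change is then at most $\alpha-1+\beta-2$, which is negative below the threshold. Appendix D proves this uniformly over dimensions, memories and non-convex costs.

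## VI. Conclusion

We have found the best competitive ratio available under the assumptions of [1], together with an expert that attains it. The ratio $(1+\beta)/\alpha$ is optimal exactly when $\beta\ge1$ in $l_\infty$, and exactly when $\alpha+\beta\ge3$ in every other $l_p$.

For finite $p$ and $\alpha+\beta<3$, we do not determine the exact ratio, and our improvement for $\beta\ge1$ is non-constructive. We also do not determine the deterministic ratio for non-convex costs in the regions where our algorithms use randomness.

## Appendix

### A. Proof of Theorem IV.1

By Definition 1, $\alpha\sum_t\|x_t^*-v_t\|\le H(x^*)-H(v)$. The triangle inequality and (1) then give $M(v)\le M(x^*)+\rho(H(x^*)-H(v))$, which implies (2).

Let $Q_t$ be the objective in (3). By (1), every trajectory $x$ satisfies
$$\mathrm{cost}(x)\le\sum_tQ_t(x_t)\le\mathrm{cost}(x)+2\beta\sum_t\|x_t-\bar x_t\|.$$
Since `Anchor` minimizes each $Q_t$,
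$$\mathrm{cost}(\mathtt{Anchor})\le\mathrm{cost}(x^*)+2\beta Y,\qquad Y=\sum_t\|x_t^*-\bar x_t\|.$$

For $\bar x_t=v_t$, we have $Y\le H(x^*)/\alpha$. Together with (2), this bounds the excess cost of $\pi_1$ by $(m/\alpha)H(x^*)$. If $\beta\ge1$, then `Mix` is $\pi_1$ and $m/\alpha=R-1$, so we are done.

Suppose $\beta<1$. For $\pi_2$, inequality (1) gives $Y\le M(x^*)+\beta Y$, so its excess is at most $\frac{2\beta}{1-\beta}M(x^*)$. It is run with probability $(R-1)\frac{1-\beta}{2\beta}$. The expected excess of `Mix` is therefore at most $(R-1)(H(x^*)+M(x^*))$.

For the reference in the second claim, $(1+\alpha)Y\le M(x^*)+\beta Y+H(x^*)$. The ratio is at most $1+2\beta/(1+\alpha-\beta)$, which equals $R$ when $\alpha+\beta\le1$. ∎

### B. Proof of Theorem IV.2

Write $x_t=\beta^{t-1}z_t$ and $f_t(x)=\beta^{t-1}g_t(\beta^{1-t}x)$, with $z_0=0$. Step $t$ then costs $\beta^{t-1}(g_t(z_t)+\|z_t-z_{t-1}\|)$.

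**Construction.** Let $r=m/(2\beta)\in(0,1]$. Index the coordinates by $(k,j)\in[T]\times[n]$, and call $k$ the block. Draw $\omega$ uniformly from $[n]^T$. The hidden point $\xi(\omega)$ equals $r$ at the coordinates $(k,\omega_k)$ and $-r$ elsewhere.

For $t<T$, obtain $\nu_t$ from $\xi(\omega)$ by setting coordinate $(t,\omega_t)$ to $r+1$ and every coordinate in the blocks $k>t$ to $r-1$. Since $|2r-1|\le1$, we have $\|\nu_t-\xi(\omega)\|=1$. Let
$$K_t=\mathrm{conv}\{\xi(\omega'):\omega'_{1:t}=\omega_{1:t}\},\qquad P_t=\mathrm{conv}(K_t\cup\{\nu_t\}).$$
At the last step, let $\nu_T=\xi(\omega)$ and $P_T=\{\nu_T\}$. Define
$$g_t(z)=\alpha\|z-\nu_t\|+(1+\alpha+\beta)\,\mathrm{dist}(z,P_t).$$
This function is convex, Lipschitz and $\alpha$-polyhedral, and depends only on $\omega_{1:t}$. Playing $z_t=\xi(\omega)$ throughout costs $r+\alpha W$.

**Online cost.** Moving $z_t$ to a nearest point of $P_t$ does not increase the total cost, because the removed penalty covers the change in $\alpha\|z_t-\nu_t\|$ and in the two adjacent memory costs. So assume $z_t\in P_t$.

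For $t<T$, write $z_t\in\theta_t\nu_t+(1-\theta_t)K_t$ with $\theta_t\in[0,1]$, and set $\theta_T=0$. Coordinate $(t,\omega_t)$ of $z_t$ equals $r+\theta_t$. Thus $\|z_1\|\ge r+\theta_1$, and $g_t(z_t)\ge\alpha(1-\theta_t)$ for $t<T$.

The average of $z_t$ over block $t+1$ is $\theta_t(r-1)+(1-\theta_t)(2/n-1)r$. Since $\omega_{t+1}$ is independent of $z_t$, looking at coordinate $(t+1,\omega_{t+1})$ gives
$$\mathbb E\|z_{t+1}-z_t\|\ge\mathbb E\big[\theta_{t+1}+\theta_t+2r(1-1/n)(1-\theta_t)\big].$$
Summing with the weights $\beta^{t-1}$ and using $2\beta r=m$,
$$\mathbb E\,\mathrm{cost}(ALG)\ge r+\sum_{t<T}\beta^{t-1}\,\mathbb E\big[(1+\beta)\theta_t+(\alpha+m(1-1/n))(1-\theta_t)\big].$$
Because $\alpha+m\le1+\beta$, this is at least $r+\alpha W+m(1-1/n)W$. Dividing by $r+\alpha W$ proves the theorem. ∎

### C. Proof of Proposition V.2

The conditions $\alpha<1+\beta$ and $\alpha+\beta\ge3$ imply $\beta>1$. Let $T=n+\lceil1/\alpha\rceil$. Draw $N\in[n]$ with $\Pr(N\ge t)=\beta^{1-t}$. Set $\nu_t=\min\{t,N\}\bmod2$ and $v_t=\beta^{t-1}\nu_t$, so that $x_0=v_0=0$.

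Fix a deterministic algorithm, write $x_t=\beta^{t-1}z_t$, and let $\delta_t=|z_t-\nu_t|$. For $t\le N$, we have $|z_t-z_{t-1}|\ge1-\delta_t-\delta_{t-1}$.

At least $1/\alpha$ steps follow step $N$. With $\delta=\min_{t>N}\delta_t$, they incur hitting cost at least $\beta^N\delta$ and memory cost at least $\beta^N(\delta_N-\delta)$. Hence
$$\mathrm{cost}(ALG)\ge\sum_{t\le N}\beta^{t-1}\big(1+(\alpha-1)\delta_t-\delta_{t-1}\big)+\beta^N\delta_N.$$
On the event $N\ge t$, the first $t$ inputs are fixed, so $\delta_t$ equals a constant $\bar\delta_t$. Taking expectations,
$$\mathbb E\,\mathrm{cost}(ALG)\ge n+(\alpha+\beta-3)\sum_{t<n}\bar\delta_t+(\alpha+\beta-1)\bar\delta_n\ge n.$$
Averaging extends this to randomized algorithms. `Robust` pays $\sum_{t\le N}\beta^{t-1}$, which has mean $n$.

Playing $z_t=\nu_N$ throughout has expected cost at most $1+\alpha\sum_{t\le n}o_t$, where $o_t=\Pr(N-t\text{ is odd}\mid N\ge t)$. We have $o_n=0$ and $\beta o_t+o_{t+1}=1$ for $t<n$. Summing gives $(1+\beta)\sum_to_t=n-1+o_1\le n$. ∎

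### D. Proof of Theorem V.1

Inequality (2) and Proposition V.2 settle the case $\alpha+\beta\ge3$. Theorem IV.1 settles $\beta<1$. So assume $\beta\ge1$ and $\alpha+\beta<3$. We need the following inequality, proved in Appendix E.

**Lemma D.1.** *For $\beta\ge1$, there is a continuous concave function $\psi_0:[0,1]\to[0,\infty)$ with $\psi_0(0)=\psi_0(1)=0$ such that, whenever $0\le P\le Q\le1$ and $Q>0$,*
$$P+\beta Q\,\psi_0(1-P/Q)\le\psi_0(P)+\beta PQ.$$

Fix $\eta\in(0,1)$, to be chosen in Step 5. Choose $L\ge1$ so large that the concave function $\psi(P)=\min\{\psi_0(P),LP,L(1-P)\}$ is at least $\psi_0-\eta$. Then
$$P+\beta Q\,\psi(1-P/Q)\le\psi(P)+\beta PQ+\eta.\tag{4}$$
Set $\kappa=\eta^2/L$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$.

**Step 1: The slack of `Robust`.** Put $z_t=v_t-x_t$, $s_t=v_t-(Cv)_t$ and $g_t(z)=f_t(v_t-z)-f_t(v_t)$, with $g_t=\infty$ at infeasible points. The cost equals $H(v)+J(z)$, where
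$$J(z)=\sum_t\big(g_t(z_t)+\|s_t-z_t+(Cz)_t\|\big).$$
For each instance, fix a minimizer $D$ of $J$, and let
$$S=\sum_t\|s_t\|,\quad N=\sum_t\|D_t\|,\quad U=\sum_t\|s_t-D_t+(CD)_t\|,\quad\Gamma=\rho J(D)-S.$$
`Robust` has $J=S$. We can write
$$\Gamma=\rho\Big(\sum_tg_t(D_t)-\alpha N\Big)+(\rho-1)U+\big((1+\beta)N+U-S\big).\tag{5}$$
Let $\sigma_t=\|D_t\|+\|s_t-D_t\|-\|s_t\|\ge0$. By (1), the last term of (5) is at least $\sum_t\sigma_t$. So all three terms are nonnegative.

Call a function of the instance *negligible* if, for every $\varepsilon>0$, its absolute value is at most $\varepsilon S+K\Gamma$, where $K$ depends only on $\alpha,\beta,p,\eta,\varepsilon$. We write $\mathcal N$ for any such quantity or its expectation. By (5), the quantities $\sum_tg_t(D_t)-\alpha N$, $U$, $(1+\beta)N-S$ and $\sum_t\sigma_t$ are negligible.

**Step 2: Reduction to scalars.** From now on, $i$ ranges over $1\le i\le\min\{q,t-1\}$. We define unit vectors $e_{tj}$, numbers $0\le a_{tj}\le b_{tj}$, fixed weights $c_{ijk}\ge0$, and flags $I_{ti}\in\{0,1\}$.

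*For $p=1$*, let $e_{tj}=e_j$ range over the $2d$ signed coordinate vectors. Set
$$b_{tj}=\langle s_t,e_j\rangle_+,\quad a_{tj}=\min\{b_{tj},\langle D_t,e_j\rangle_+\},\quad c_{ijk}=\langle-C_ie_k,e_j\rangle_+,\quad I_{ti}=1.$$

*For $1<p<\infty$*, the indices $j,k$ take a single value, and we omit them. Let $e_t=s_t/\|s_t\|$, or a fixed unit vector if $s_t=0$. Set $b_t=\|s_t\|$, $a_t=\min\{b_t,\|D_t\|\}$ and $c_i=\|C_i\|$. Let $I_{ti}=1$ exactly when $\|C_ie_{t-i}+c_ie_t\|\le\eta c_i$.

In both cases, $e_{tj}$, $b_{tj}$ and $I_{ti}$ are known at time $t$, and $\sum_{i,j}c_{ijk}\le\beta$ for each $k$. Define
$$\bar D_t=\sum_ja_{tj}e_{tj},\quad A=\sum_{t,j}a_{tj},\quad X_{tij}=\sum_kc_{ijk}a_{t-i,k},\quad r_{tj}=b_{tj}-a_{tj}-\sum_iX_{tij}.$$
Note that $\sum_jb_{tj}=\|s_t\|$, that $\|s_t-\bar D_t\|=\|s_t\|-\|\bar D_t\|$, and that $A=\sum_t\|\bar D_t\|\le S$. We claim that the following are negligible:
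$$\sum_t\|D_t-\bar D_t\|,\qquad(1+\beta)A-S,\qquad\sum_{t,j}|r_{tj}|,\qquad\sum_{t,i,j}(1-I_{ti})X_{tij}.\tag{6}$$

For $p=1$, a coordinatewise calculation gives $\|D_t-\bar D_t\|=\sigma_t/2$.

For $p>1$, let $\varphi_t$ be a norm-one linear functional with $\varphi_t(e_t)=1$. By uniform convexity of $l_p$ [17], there is $\delta(\varepsilon)>0$, depending only on $p$ and $\varepsilon$, such that
$$\|y\|\le1\ \text{ and }\ \|y-e_t\|>\varepsilon\quad\Longrightarrow\quad\varphi_t(y)\le1-\delta(\varepsilon).\tag{7}$$
Both $\|D_t\|-\varphi_t(D_t)$ and $\|D_t\|-a_t$ are at most $\sigma_t$. Applying (7) to the direction of $D_t$ gives
$$\|D_t-\bar D_t\|\le\varepsilon\|D_t\|+(1+2/\delta(\varepsilon))\sigma_t.$$

Since $N\le S+\Gamma$, the first quantity in (6) is negligible in both cases. Hence so are the second quantity and $\sum_t\|u_t\|$, where $u_t=s_t-\bar D_t+(C\bar D)_t$.

Next, with $\delta=\delta(\eta)$ for $p>1$ and $\delta=1$ for $p=1$,
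$$\sum_j\Big(r_{tj}+\delta\sum_i(1-I_{ti})X_{tij}\Big)_+\le\|u_t\|.$$
For $p>1$, this follows by applying $\varphi_t$ to $u_t$ and using (7) on $-C_ie_{t-i}/c_i$ whenever $I_{ti}=0$. For $p=1$, it holds because $r_{tj}\le\langle u_t,e_j\rangle$ if $b_{tj}>0$, and $r_{tj}\le0$ otherwise.

We also have $\sum r_{tj}\ge S-(1+\beta)A$. Thus $\sum|r_{tj}|$ and $\delta\sum(1-I_{ti})X_{tij}$ are each at most $2\sum_t\|u_t\|+(1+\beta)A-S$. This proves the claim.

**Step 3: An algorithm for a known distribution.** Cover the ball $\|z\|\le2\|s_t\|$ by finitely many closed sets of diameter at most $\eta\|s_t\|$. Let $\mathcal Z_t$ consist of $0$ and one minimizer of $g_t$ from each set that contains a feasible point. We make these choices using only $f_1,\dots,f_t$.

If $\|D_t\|\le2\|s_t\|$, let $Z_t\in\mathcal Z_t$ be the point chosen from a set containing $D_t$. Otherwise $\|D_t\|\le\sigma_t$, and we let $Z_t=0$. Then
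$$\sum_tg_t(Z_t)\le\alpha A+\mathcal N,\qquad\sum_t\|Z_t-\bar D_t\|\le\eta S+\mathcal N.\tag{8}$$

Fix a finite distribution of instances, and let $\mathcal F_t$ be generated by $f_1,\dots,f_t$. At step $t$, the algorithm draws a fresh instance from the distribution conditioned on $\mathcal F_t$. Let $Z'_t$, $\bar D'_t$ and $a'_{tj}$ be computed from that draw, and put $X'_{tij}=\sum_kc_{ijk}a'_{t-i,k}$. The algorithm plays $z_t=\chi_tZ'_t$, where the $\chi_t$ are independent Bernoulli variables with mean $\kappa$. Each primed variable has the same distribution as its unprimed version.

By (1) and (8), replacing $Z'$ with $\bar D'$ in the memory costs changes their expected sum by at most $\kappa(O(\eta)\mathbb ES+\mathcal N)$. Let
$$w_t=\sum_i\chi_{t-i}C_i\bar D'_{t-i},\qquad Y_{tj}=\sum_i\chi_{t-i}I_{ti}X'_{tij}.$$
The identity $\|s_t-\bar D'_t\|=\|s_t\|-\|\bar D'_t\|$ gives
$$\|s_t-\chi_t\bar D'_t+w_t\|\le\|s_t+w_t\|-\chi_t\|\bar D'_t\|+2\chi_t\|w_t\|.$$
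The definitions of the weights and flags, with $|b-Y|=b+Y-2\min\{b,Y\}$, give
$$\|s_t+w_t\|\le\|s_t\|+(1+\eta)\sum_{i,j}\chi_{t-i}X'_{tij}-2\sum_j\min\{b_{tj},Y_{tj}\}.$$
Also $\sum X_{tij}\le\beta A$, $\ \mathbb E\sum_t\chi_t\|w_t\|\le\kappa^2\beta\,\mathbb EA$, and $\kappa\le\eta$. Therefore, with $V=\mathbb E\sum_{t,j}\min\{b_{tj},Y_{tj}\}$,
$$\mathbb EJ(z)\le\mathbb ES+\kappa\big[(\alpha+\beta-1)\mathbb EA+O(\eta)\mathbb ES+\mathcal N\big]-2V.\tag{9}$$

**Step 4: A lower bound on $V$.** We prove
$$V\ge\kappa\big[\mathbb EA-O(\eta)\mathbb ES-\mathcal N\big].\tag{10}$$

*Separating the lags.* Let $\mu_{tj}=\sum_i\mathbb E[\min\{b_{tj},I_{ti}X'_{tij}\}\mid\mathcal F_t]$. Call $(t,j)$ *overloaded* if $\mu_{tj}>(L/\eta)b_{tj}$. Since $\mathbb E\sum\mu_{tj}\le\beta\,\mathbb ES$, the expected sum of $b_{tj}$ over overloaded pairs is at most $(\beta\eta/L)\mathbb ES$.

Set $\tau_{tij}=0$ for overloaded pairs, and $\tau_{tij}=I_{ti}b_{tj}$ otherwise. This variable is $\mathcal F_t$-measurable.

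Given $\mathcal F_t$, the summands of $Y_{tj}$ are independent. For $y_i\in[0,1]$, we have $\min\{1,\sum y_i\}\ge1-\prod(1-y_i)$. So a pair with $b_{tj}>0$ that is not overloaded satisfies
$$\mathbb E[\min\{b_{tj},Y_{tj}\}\mid\mathcal F_t]\ge b_{tj}\big(1-e^{-\kappa\mu_{tj}/b_{tj}}\big)\ge\kappa(1-\eta)\mu_{tj}.$$
Hence $V\ge\kappa(1-\eta)V'$, where $V'=\mathbb E\sum_{t,i,j}\min\{\tau_{tij},X'_{tij}\}$.

Let $\hat X_{tij}=\min\{\tau_{tij},X_{tij}\}$ and
$$\Delta=\mathbb E\sum_{t,j}\Big(|r_{tj}|+\sum_i(X_{tij}-\hat X_{tij})\Big).$$
We have $\sum_iX_{tij}\le b_{tj}+|r_{tj}|$. So the sum over $i$ in $\Delta$ is at most $b_{tj}+|r_{tj}|$ for an overloaded pair, and at most $|r_{tj}|+\sum_i(1-I_{ti})X_{tij}$ for any other pair. Using (6) and $\sum X_{tij}=S-A-\sum r_{tj}$, we obtain
$$L\Delta\le\beta\eta\,\mathbb ES+\mathcal N,\qquad\mathbb E\sum\hat X_{tij}\ge\beta\,\mathbb EA-\Delta-\mathcal N.\tag{11}$$

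*The potential.* For a real function $G$ of the instance, define
$$\Psi_t(G)=\mathbb E\int_{-\infty}^\infty\psi\big(\Pr(G>\theta\mid\mathcal F_t)\big)\,d\theta.$$
This functional is positively homogeneous and satisfies $0\le\Psi_t(G)\le L\,\mathbb E|G|$. Adding an $\mathcal F_t$-measurable variable to $G$ does not change it.

It is also subadditive. Indeed, $\psi$ is a mixture of the functions $P\mapsto\min\{P,u\}-Pu$, with nonnegative mixing measure $-\psi''$. For each such function, conditionally on $\mathcal F_t$, the integral equals
$$\max\{\mathbb E[Gh]:0\le h\le1,\ \mathbb Eh=u\}-u\,\mathbb EG,$$
which is subadditive in $G$.

Let $\Phi=\sum_{t,j}\Psi_t(a_{tj})$. Apply these properties first to $a_{tj}=b_{tj}-\sum_iX_{tij}-r_{tj}$, and then to the definition of $X_{tij}$. This gives
$$\Phi\le\sum\Psi_t(-\hat X_{tij})+L\Delta,\qquad\sum\Psi_{t-i}(\hat X_{tij})\le\beta\Phi+L\Delta.\tag{12}$$

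*One lag.* Fix $(t,i,j)$ and drop these subscripts. Condition on $\mathcal F_{t-i}$, which determines the upper bound $\bar b=\sum_kc_{ijk}b_{t-i,k}\ge X$. For $0\le\theta<\bar b$, let $P$ and $Q$ be the conditional probabilities of $\hat X>\theta$ and $\tau>\theta$, so that $P\le Q$.

The variable $\tilde P=\Pr(\hat X>\theta\mid\mathcal F_t)$ has conditional mean $P$ and vanishes unless $\tau>\theta$. By Jensen's inequality and $\psi(1)=0$, the conditional mean of $\psi(1-\tilde P)$ is at most $Q\psi(1-P/Q)$, read as $0$ if $Q=0$.

Moreover, $X'$ is conditionally independent of $\tau$ and distributed as $X\ge\hat X$. So the conditional probability of $\min\{\tau,X'\}>\theta$ is at least $PQ$.

Finally, $\Psi_t(-\hat X)=\mathbb E\int_0^{\bar b}\psi(1-\tilde P)\,d\theta$. Integrating (4) over $\theta$ and taking expectations therefore yields
$$\mathbb E\hat X+\beta\Psi_t(-\hat X)\le\Psi_{t-i}(\hat X)+\beta\,\mathbb E\min\{\tau,X'\}+\eta\,\mathbb E\bar b.$$
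Sum over $(t,i,j)$ and apply (12). The terms $\beta\Phi$ cancel, leaving
$$\beta V'\ge\mathbb E\sum\hat X_{tij}-(1+\beta)L\Delta-\eta\beta\,\mathbb ES.$$
Together with (11), this proves (10).

**Step 5: Removing the distribution.** By (6), (9) and (10),
$$\mathbb EJ(z)\le\mathbb ES+\kappa\Big[\Big(\frac{\alpha+\beta-3}{1+\beta}+O(\eta)\Big)\mathbb ES+\mathcal N\Big].$$
Choose $\eta$ small enough, and then $\varepsilon$ small enough. We obtain $\mathbb EJ(z)\le(1-c)\mathbb ES+K\,\mathbb E\Gamma$, where $c>0$ and $K\ge1$ depend only on $\alpha,\beta,p$.

Run this algorithm with probability $1/(K+c)$, and run `Robust` otherwise. Since $S+\Gamma=\rho J(D)$, the mixture satisfies
$$\mathbb EJ\le\rho'\,\mathbb EJ(D),\qquad\rho'=\frac{K}{K+c}\,\rho<\rho.$$

On a finite family of instances, there are finitely many deterministic algorithms with $z_t\in\mathcal Z_t$. By von Neumann's minimax theorem, one randomized algorithm satisfies $\mathbb EJ\le\rho'J(D)$ on every member of the family.

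To cover all instances, describe an algorithm by the probability it assigns to each action prefix in $\mathcal Z_1\times\dots\times\mathcal Z_t$ after each input prefix. The consistent assignments form a closed subset of a product of unit intervals, which is compact. Each instance imposes a closed constraint, and any finitely many of these can be met. Hence one algorithm meets all of them.

Adding back $H(v)\ge0$ gives $\mathrm{CR}_p(\alpha,\beta)\le\max\{1,\rho'\}<\rho$. ∎

### E. Proof of Lemma D.1

Let $h(x)=x-x\ln x$, with $h(0)=0$. This function is concave and increases to its maximum $h(1)=1$. Define
$$\psi_0(P)=\frac1{1+\beta}\,h\Big((1+\beta)\min\Big\{P,\frac{1-P}\beta\Big\}\Big).$$
The argument of $h$ is concave in $P$ and lies in $[0,1]$. So $\psi_0$ is continuous, concave, nonnegative, and zero at both endpoints.

The case $P=0$ is trivial. Otherwise, set $a=(1+\beta)P$ and $b=a/(\beta Q)$, so that $a\le\beta b\le1+\beta$. The claim becomes
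$$a+\frac ab\Big(h\big(\min\{b,\,1-\beta(b-1)\}\big)-a\Big)\le h\Big(\min\Big\{a,\,1-\frac{a-1}\beta\Big\}\Big).\tag{13}$$

**Case $a\le1$.** For $0\le y\le1/\beta$, we have $h(1-\beta y)\le h(1-y)\le h(1+y)$. The last inequality holds because the difference vanishes at $0$ and has derivative $-\ln(1-y^2)\ge0$. So the value of $h$ on the left of (13) is at most $h(b)$. The claim then reduces to $1+\ln(a/b)\le a/b$.

**Case $a>1$.** If $b<1$, raising $b$ to $1$ does not decrease the left side of (13) and preserves the constraints. So write $a=1+x$ and $b=1+y$, with $0<x\le\beta$ and $0\le y\le1/\beta$.

Let $w(z)=1-h(1-z)$. This function is increasing, with $0\le w(z)\le z^2$ on $[0,1]$ and $z\le w'(z)\le z/(1-z)$ on $[0,1)$. Inequality (13) is equivalent to
$$(1+y)\big(x+w(x/\beta)\big)\le(1+x)\big(x+w(\beta y)\big).\tag{14}$$

If $y\ge x$, the function $(x+w(z))/(1+z)$ is nondecreasing on $[x,1]$, because $(1+z)w'(z)\ge z+z^2\ge x+w(z)$. Compare $z=x$ with $z=y$, and use $w(x/\beta)\le w(x)$ and $w(y)\le w(\beta y)$. This gives (14).

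If $x/\beta^2\le y<x$, then (14) holds factor by factor.

In the remaining case, put $X=x/\beta$ and $Y=\beta y$, so that $y\le Y<X\le x$. The constraint $a\le\beta b$ reads $X-Y\le(\beta-1)(1-X)$, which forces $X<1$. Then
$$\begin{aligned}(1+y)w(X)-(1+x)w(Y)&\le(1+X)\big(w(X)-w(Y)\big)\\&\le(X-Y)\Big(X+\frac{2X^2}{1-X}\Big)\\&\le X(X-Y)+2(\beta-1)X^2\\&\le\beta^2X^2-XY=x(x-y).\end{aligned}$$
This is a rearrangement of (14). ∎
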